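# A short proof of the oracle property of envelope-based sparse reduced-rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo et al. [6] introduced an envelope-based sparse reduced-rank regression estimator, and their main theorem asserts that it is $\sqrt n$-consistent, sparse and asymptotically normal. In this note, we derive these properties by comparing the objective function at its minimizer with its values at two explicit matrices. No localization, subgradient or convergence of objective functions is needed, and the same comparisons handle growing dimensions. The published statement is false as printed: it omits a condition on the weights, allows too large a class of preliminary estimators, and gives an incorrect covariance matrix. We prove the corrected theorem and show that each of the three points requires correction.

*Keywords:* Adaptive group LASSO, Envelope model, Oracle property, Reduced-rank regression, Variable selection

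*2020 MSC:* Primary 62F12, 62H12, Secondary 62J07

## 1. Introduction

The setting of this note is the reduced-rank envelope model
$$
Y=\beta X+\varepsilon,\qquad \beta=\Gamma UF,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{1}
$$
Here $Y\in\mathbb R^{r\times n}$, the design $X\in\mathbb R^{p\times n}$ is non-stochastic, and the columns $\varepsilon_1,\dots,\varepsilon_n$ of $\varepsilon$ are i.i.d. with mean 0 and positive definite covariance matrix $\Sigma$. The matrix $(\Gamma,\Gamma_0)$ is orthogonal, and $\Gamma\in\mathbb R^{r\times u}$ spans the envelope, the smallest $\Sigma$-invariant subspace containing the columns of $\beta$. The matrix $U\in\mathbb R^{u\times d}$ has orthonormal columns, and $F\in\mathbb R^{d\times p}$ has rank $d\ge1$. The predictors are centered. Our arguments use the errors only through $\varepsilon X^T$, so centering the responses does not affect them.

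### 1.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $H^+$ for the Moore–Penrose inverse of a matrix $H$, $H_j$ for its $j$th column, and $X^j$ for the $j$th row of $X$. The active set is $\mathcal A=\{j:\beta_j\ne0\}=\{1,\dots,q\}$. A subscript $\mathcal A$ selects the active columns of a coefficient matrix, or the active rows of $X$. Put
$$
M_n=XX^T/n,\qquad L_n=XX_{\mathcal A}^T/n,\qquad R_n=X_{\mathcal A}X_{\mathcal A}^T/n.
$$
For estimators $\hat\Gamma$ and $\hat U$ with orthonormal columns, put
$$
G=\Gamma U,\quad P=GG^T,\quad \hat G=\hat\Gamma\hat U,\quad \hat P=\hat G\hat G^T,\quad \gamma=UF.
$$
Penalty weights may depend on the data. Assumed limits involving random quantities are understood in probability, and assumed bounds need only hold with probability tending to 1.

### 1.2. Review of envelope-based sparse reduced-rank regression

Building on Cook et al. [4] and Chen and Huang [2], Guo et al. [6] defined $\hat\beta=\hat G\hat F$, where $\hat F$ minimizes
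$$
Q(H)=\frac1{2n}\|\hat G^TY-HX\|^2+\lambda_n\sum_{j=1}^p\omega_j\|H_j\|,\qquad H\in\mathbb R^{d\times p}, \tag{2}
$$
with $\lambda_n,\omega_j\ge0$. Since $Q$ is convex, its local minimizers are global. Let $\hat{\mathcal A}=\{j:\hat\beta_j\neq0\}$.

In fixed dimension, their algorithm takes $\hat\Gamma$ to be a basis of the maximum likelihood estimator of the envelope. It then alternates between (2) and a Procrustes update of $\hat U$. At a fixed point, a thin singular value decomposition gives
$$
\hat\Gamma^TYX^T\hat F^T=U_*D_*V_*^T,\qquad \hat U=U_*V_*^T. \tag{3}
$$

Their Theorem 1 assumes conditions (A1) and (A2) below, normal errors, $\sqrt n\lambda_n\to0$, and $\sqrt n$-consistency of $\hat\Gamma$ and $\hat U$. It asserts that $\hat\beta$ is $\sqrt n$-consistent, that $\Pr(\hat\beta_{\mathcal A^c}=0)\to1$, and that $\sqrt n\operatorname{vec}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})$ tends in law to $N(0,\Sigma_{\beta_{\mathcal A}})$. Here $\Sigma_{\beta_{\mathcal A}}$ is the active block of the asymptotic covariance matrix $\Sigma_{RE}$ of the reduced-rank envelope estimator of Cook et al. [3].

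The proof in [6] quotes the limit theorem of [3]. We need only the earlier limit theorem for the standard envelope estimator $\hat\beta_{en}=\hat\Gamma\hat\Gamma^TYX^T(XX^T)^{-1}$, which involves neither the penalty nor $\hat U$. Cook et al. [4, Section 5] showed that if the errors are normal, $M_n\to M>0$ and $\hat\Gamma$ is obtained by maximum likelihood, then
$$
D_n:=\sqrt n(\hat\beta_{en}-\beta)\xrightarrow{D}Z+\Gamma_0K\gamma. \tag{4}
$$
In (4), $\operatorname{vec}Z\sim N(0,M^{-1}\otimes\Gamma\Omega\Gamma^T)$ and $\operatorname{vec}K\sim N(0,J^+)$ are independent, with
$$
J=\gamma M\gamma^T\otimes\Omega_0^{-1}+\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I_{u(r-u)}.
$$
Terms containing $\Gamma_0$ are absent when $u=r$. This is the only result from the literature used in proving our theorems, and it enters only Theorem 1(c).

### 1.3. Review of proofs of the oracle property

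Following the scheme of Fan and Li [5], Guo et al. [6] first localize a minimizer by bounding $Q$ on a sphere. They obtain sparsity from the stationarity equation and a lemma for whose proof they refer to Nardi and Rinaldo [8]. For normality, they appeal to the oracle property of the adaptive LASSO, which Zou [15] proved by epi-convergence and the optimality conditions. Zhao and Yu [14], Wainwright [13] and Obozinski et al. [9] construct a solution on the active set and verify its subgradient conditions.

Two earlier arguments are closer to ours. He and Huang [7] treat sparse reduced-rank regression by comparing objective values. They first establish a convergence rate, and then use it to show that deleting the inactive coefficients lowers the objective. For noiseless basis pursuit, Tropp [10] compares $\ell_1$ norms after expressing inactive predictors through their projections on the active ones. His correlation conditions for the penalized problem [11, 12] are essentially unweighted forms of Lemma 1(i) below, obtained from the subdifferential of a restricted problem. Lemma 1(ii) is the familiar basic inequality [1], centered at the oracle least-squares fit.

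Our simplification is to apply the substitution of [10] directly to the noisy, penalized objective. Each inactive coefficient is transferred to the active predictors instead of being deleted. The quadratic term is thereby projected, so it cannot increase. Sparsity then needs no preliminary rate, restricted penalized problem or optimality condition. A single further inequality gives both the rate and the oracle equivalence.

## 2. Two comparisons and the properties of the estimator

Suppose that $X_{\mathcal A}$ has full row rank, and let $\Pi=X_{\mathcal A}^T(X_{\mathcal A}X_{\mathcal A}^T)^{-1}X_{\mathcal A}$. Define the oracle least-squares fits
$$
\tilde\beta=\big(YX_{\mathcal A}^T(X_{\mathcal A}X_{\mathcal A}^T)^{-1},\,0\big),\qquad \tilde F=\hat G^T\tilde\beta .
$$
For $j\in\mathcal A^c$, define numbers $t_{ji}$ and a vector $s_j$ by
$$
X^j\Pi=\sum_{i\in\mathcal A}t_{ji}X^i,\qquad s_j=\frac1n\hat G^T\varepsilon(I-\Pi)X^{jT}.
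$$
The following lemma is deterministic, so $\hat G$ and the weights may depend on the data in any way.

**Lemma 1.** *Let $\hat F$ be any minimizer of $Q$, and let $\Delta=\hat F-\tilde F$.*

*(i) We have $\hat F_{\mathcal A^c}=0$ whenever*
$$
\|s_j\|+\lambda_n\sum_{i\in\mathcal A}\omega_i|t_{ji}|<\lambda_n\omega_j\quad\text{for all }j\in\mathcal A^c. \tag{5}
$$

*(ii) In all cases,*
$$
\frac1{2n}\|\Delta X\|^2\le\lambda_n\sum_{i\in\mathcal A}\omega_i\|\Delta_i\|+\sum_{j\in\mathcal A^c}\|s_j\|\,\|\Delta_j\|. \tag{6}
$$

### 2.1. Case of fixed $r$ and $p$

We use three regularity conditions:

(A1) $M_n\to M$, a positive definite matrix;

(A2) $\omega_j\le C_1$ for all $j\in\mathcal A$, where $C_1$ is a constant;

(A3) $\sqrt n\lambda_n\omega_j\to\infty$ for all $j\in\mathcal A^c$.

Condition (A3) is used in the proof in [6], but is missing from the statement of the theorem. Let $L$ and $R$ be the limits of $L_n$ and $R_n$, and put $\Phi=F_{\mathcal A}^T(F_{\mathcal A}RF_{\mathcal A}^T)^{-1}F_{\mathcal A}$.

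**Theorem 1.** *Assume (A1), (A2) and $\sqrt n\lambda_n\to0$, and let $\hat\Gamma$ and $\hat U$ be $\sqrt n$-consistent. Then $Q$ has a unique minimizer for large $n$, and $\|\hat\beta-\beta\|=O_p(n^{-1/2})$. If (A3) also holds, we have:*

*(a) Sparsity: $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

*(b) Oracle equivalence: $\hat\beta=\hat P\tilde\beta+O_p(\lambda_n)$, and*
$$
\sqrt n(\hat\beta_{\mathcal A}-\beta_{\mathcal A})=\frac1{\sqrt n}P\varepsilon X_{\mathcal A}^TR^{-1}+\sqrt n(\hat P-P)\beta_{\mathcal A}+o_p(1). \tag{7}
$$

*(c) Asymptotic normality: if the errors are normal, $\hat\Gamma$ is obtained by maximum likelihood and (3) holds, then $\sqrt n\operatorname{vec}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{D}N(0,V)$, where*
$$
V=\Phi\otimes\Gamma\Omega\Gamma^T+(R^{-1}-\Phi)\otimes P\Sigma P+(\gamma_{\mathcal A}^T\otimes\Gamma_0)J^+(\gamma_{\mathcal A}\otimes\Gamma_0^T). \tag{8}
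$$

**Remark 1:** The matrix $\hat P\tilde\beta$ is the unpenalized estimator that follows display (11) of [6], computed from the active predictors alone. Thus (b) is the oracle property for every $\sqrt n$-consistent pair $(\hat\Gamma,\hat U)$, and it does not require normal errors. It yields a normal limit whenever the two terms in (7) are jointly asymptotically normal. Part (c) establishes the limit for the pair defined by the algorithm of [6].

### 2.2. Case of growing $p$ and $r$

Now let the dimensions $p_n,q_n,r_n$ depend on $n$. Let $C_2,C_3,C_4,\eta$ be positive constants, and let $0<c_1<c_2\le1$. The conditions are:

(B1) $\|X^j\|^2/n\le C_2$ for all $j$;

(B2) every eigenvalue of $R_n$ is at least $C_3$;

(B3) $q_n=O(n^{c_1})$;

(B4) $\|\beta_j\|\ge C_4n^{-(1-c_2)/2}$ for all $j\in\mathcal A$;

(B5) $\sum_{i\in\mathcal A}\omega_i|t_{ji}|\le(1-\eta)\omega_j$ for all $j\in\mathcal A^c$;

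(B6) $\|\hat G^T\beta_j\|\ge\eta\|\beta_j\|$ for all $j\in\mathcal A$.

The first four are those of [6]. Condition (B5) is a weighted irrepresentable condition in the spirit of [10, 14]. Condition (B6) weakens the identity $\hat G^T\beta=F$, which is used tacitly to derive display (28) of [6]. Example 3 below shows that neither can simply be dropped.

Fix an integer $k\ge1$, suppose that $E\|\varepsilon_1\|^{2k}\le\sigma_n^{2k}<\infty$, and let $\omega=\min_{j\in\mathcal A^c}\omega_j$. The next two results are corrected forms of Theorems 2 and 3 of [6].

**Theorem 2.** *Assume (B1), (B2), (B5) and $p_n\sigma_n^{2k}(\sqrt n\lambda_n\omega)^{-2k}\to0$. With probability tending to 1, $Q$ has a unique minimizer, and it equals the minimizer subject to $H_{\mathcal A^c}=0$.*

**Theorem 3.** *Assume in addition (A2), (B3), (B4), (B6), $\lambda_n=o(n^{-(1-c_2+c_1)/2})$ and $q_n\sigma_n^{2k}=o(n^{kc_2})$. Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

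**Remark 2:** The proof in [6] treats the error moments as bounded in $n$. When $\sigma_n$ is constant, the growth condition in Theorem 2 is the one in [6], the last condition in Theorem 3 is automatic, and $r_n$ is unrestricted. If instead $\sigma_n^2=O(r_n)$ and $k\ge2$, that last condition follows from the assumption $r_n=o(n^{c_2/2})$ of [6].

## 3. Comparison with the published statements

This section is not needed for the proofs of Theorems 1–3. A calculation in the Appendix shows that the covariance matrix named in [6] is
$$
\begin{aligned}
\Sigma_{\beta_{\mathcal A}}={}&\Phi\otimes\Gamma\Omega\Gamma^T+\{(M^{-1})_{\mathcal{AA}}-\Phi\}\otimes G(U^T\Omega^{-1}U)^{-1}G^T\\
&+(\gamma_{\mathcal A}^T\otimes\Gamma_0)J^+(\gamma_{\mathcal A}\otimes\Gamma_0^T).
\end{aligned}\tag{9}
$$
The next result shows that (A3) is necessary for non-random tuning, and that $V$ agrees with (9) whenever the published conclusions are true.

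**Proposition 1.** *Assume the hypotheses of Theorem 1 of [6], listed in Section 1.2, and suppose that $\Pr(\hat\beta_{\mathcal A^c}=0)\to1$. Then parts (a)–(c) of Theorem 1 hold without assuming (A3). Moreover:*

*(i) if the numbers $\lambda_n\omega_j$ are non-random, then (A3) holds;*

*(ii) if $\sqrt n\operatorname{vec}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{D}N(0,\Sigma_{\beta_{\mathcal A}})$, then $\Sigma_{\beta_{\mathcal A}}=V$.*

The errors are normal in all the following examples.

### 3.1. Example 1: Weights and covariance matrix

Take $r=u=d=1$, $p=2$, $\beta=(1,0)$, $\Sigma=\hat\Gamma=\hat U=1$, $\lambda_n=1/n$ and $\omega_1=1$. Let $M_n$ have unit diagonal and off-diagonal entry $\rho\in(0,1)$. All the published hypotheses hold.

If $\omega_2=1$, sparsity fails by Proposition 1(i). If $\omega_2=n$, then (A3) holds and (7) gives $\sqrt n(\hat\beta_1-1)\xrightarrow{D}N(0,1)$. However, the reduced-rank envelope estimator is here ordinary least squares, so the published variance is $1/(1-\rho^2)$.

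Computing $\Sigma_{RE}$ from the active predictors alone does not repair the formula. Take $r=u=p=q=2$, $d=1$, $\Gamma=I_2$, $\Omega=\operatorname{diag}(1,3)$ and $U=(1,1)^T/\sqrt2$. No predictor is inactive, yet $V-\Sigma_{\beta_{\mathcal A}}=\frac12(R^{-1}-\Phi)\otimes P\ne0$.

### 3.2. Example 2: Arbitrary preliminary estimators

Take $r=2$, $p=u=d=1$, $\Sigma=I_2$, $\beta=\Gamma=(1,0)^T$ and $M_n=\hat U=\omega_1=1$, with $\lambda_n=1/n$. Rotating a $\sqrt n$-consistent $\hat\Gamma$ through the angle $n^{-1/2}$ gives another $\sqrt n$-consistent estimator. By (7), this adds $1+o_p(1)$ to the second coordinate of $\sqrt n(\hat\beta-\beta)$. The two versions cannot both have centered normal limits, so $\sqrt n$-consistency alone cannot give (c).

### 3.3. Example 3: Conditions (B5) and (B6)

Take $r=1$, $p=2$, $\beta=(1,0)$, $\hat G=1$, $\|X^1\|^2=n$, $X^2=2X^1$, unit weights and $\lambda_n=n^{-1/3}$. The hypotheses of Theorems 2 and 3 of [6] hold with $c_1=1/2$ and $c_2=1$. The restricted minimizer tends to $(1,0)$, but $Q(0,h/2)<Q(h,0)$ for every $h\ne0$. Hence both conclusions fail without (B5).

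For (B6), use the model of Example 2 with $\hat G=(0,1)^T$ and $\lambda_n=n^{-1/3}$. Then $\hat G^TYX^T/n=O_p(n^{-1/2})$, so $\hat F=0$ with probability tending to 1.

## Appendix

**Proof of Lemma 1:** The residual $e=\hat G^TY-\tilde FX$ equals $\hat G^T\varepsilon(I-\Pi)$. Thus $eX^{iT}=0$ for $i\in\mathcal A$, and $eX^{jT}=ns_j$ for $j\in\mathcal A^c$. Expanding the square in (2) gives
$$
Q(H)=\frac{\|e\|^2}{2n}+\frac1{2n}\|(H-\tilde F)X\|^2-\sum_{j\in\mathcal A^c}s_j^TH_j+\lambda_n\sum_{j=1}^p\omega_j\|H_j\|. \tag{10}
$$

For (i), define $H$ by
$$
H_i=\hat F_i+\sum_{j\in\mathcal A^c}t_{ji}\hat F_j\quad(i\in\mathcal A),\qquad H_{\mathcal A^c}=0.
$$
Then $HX=\hat FX\Pi$, so $\|(H-\tilde F)X\|=\|\Delta X\Pi\|\le\|\Delta X\|$. By (10) and the triangle inequality,
$$
0\ge Q(\hat F)-Q(H)\ge\sum_{j\in\mathcal A^c}\Big(\lambda_n\omega_j-\lambda_n\sum_{i\in\mathcal A}\omega_i|t_{ji}|-\|s_j\|\Big)\|\hat F_j\|.
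$$
Under (5) every bracket is positive, so $\hat F_{\mathcal A^c}=0$.

For (ii), insert (10) in $Q(\hat F)\le Q(\tilde F)$. Use $\|\tilde F_i\|-\|\hat F_i\|\le\|\Delta_i\|$ on $\mathcal A$ and $\hat F_j=\Delta_j$ on $\mathcal A^c$, and discard the nonnegative penalty on $\mathcal A^c$. □

**Proof of Theorem 1:** For large $n$, the eigenvalues of $M_n$ exceed some $\kappa>0$. Then $Q$ is strictly convex and coercive, so it has a unique minimizer. Since $E\|\varepsilon a\|^2=\operatorname{tr}(\Sigma)\|a\|^2$ for non-random $a$, both $\tilde\beta-\beta$ and the $s_j$ are $O_p(n^{-1/2})$. From (6) and $\|\Delta_j\|\le\|\Delta\|$, we get
$$
\frac\kappa2\|\Delta\|\le qC_1\lambda_n+\sum_{j\in\mathcal A^c:\ \hat F_j\ne0}\|s_j\|. \tag{11}
$$
As $P\beta=\beta$, we also have
$$
\hat\beta-\beta=\hat G\Delta+\hat P(\tilde\beta-\beta)+(\hat P-P)\beta. \tag{12}
$$
Each term is $O_p(n^{-1/2})$, which proves $\sqrt n$-consistency.

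(a) The $t_{ji}$ converge by (A1), so the left side of (5) is $O_p(n^{-1/2})$. By (A3) and Lemma 1(i), $\Pr(\hat F_{\mathcal A^c}=0)\to1$. By consistency, the active columns of $\hat\beta$ are nonzero with probability tending to 1.

(b) When $\hat F_{\mathcal A^c}=0$, the sum in (11) is empty. Hence $\hat\beta-\hat P\tilde\beta=\hat G\Delta=O_p(\lambda_n)=o_p(n^{-1/2})$. Now (7) follows from (12) and $\tilde\beta_{\mathcal A}-\beta_{\mathcal A}=\varepsilon X_{\mathcal A}^TR_n^{-1}/n$.

(c) We express the last two terms of (12) through $D_n$. Since $\hat P\hat\beta_{en}L_n=\hat PYX_{\mathcal A}^T/n$ and $\beta L_n=\beta_{\mathcal A}R_n$,
$$
\sqrt n\,\hat P(\tilde\beta_{\mathcal A}-\beta_{\mathcal A})=\hat PD_nL_nR_n^{-1}=PD_nLR^{-1}+o_p(1). \tag{13}
$$
By (3), $n\hat\beta_{en}M_n\hat F^T=\hat GV_*D_*V_*^T$, which is annihilated by $I-\hat P$. Substituting $\hat\beta_{en}=GF+D_n/\sqrt n$ gives
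$$
\sqrt n(\hat P-P)G\,(FM_n\hat F^T)=(I-\hat P)D_nM_n\hat F^T.
$$
Here $\hat F=\hat G^T\hat\beta\to F$ in probability, $MF^T=LF_{\mathcal A}^T$, and $FMF^T=F_{\mathcal A}RF_{\mathcal A}^T$ is invertible. Therefore
$$
\sqrt n(\hat P-P)\beta_{\mathcal A}=(I-P)D_nL\Phi+o_p(1). \tag{14}
$$
Add (13) and (14), and apply (4). Since $P\Gamma_0=0$ and $\gamma L\Phi=UF_{\mathcal A}R\Phi=\gamma_{\mathcal A}$, we obtain
$$
\sqrt n(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{D}W\Phi+PW(R^{-1}-\Phi)+\Gamma_0K\gamma_{\mathcal A},
$$
where $W=ZL$ is independent of $K$ and $\operatorname{vec}W\sim N(0,R\otimes\Gamma\Omega\Gamma^T)$. Because $\Phi R\Phi=\Phi$, these three jointly normal terms are uncorrelated, and their covariance matrices are the three terms of (8). □

**Proof of Theorem 2:** For non-random $a\in\mathbb R^n$, expand $\|\sum_la_l\varepsilon_l\|^{2k}$ as a sum over indices $l_1,\dots,l_{2k}$. A term in which some index occurs exactly once has mean zero. By Hölder's inequality, every other term has mean at most $\sigma_n^{2k}|a_{l_1}\cdots a_{l_{2k}}|$. Group these terms by their pattern of equal indices, and use $\sum_l|a_l|^h\le\|a\|^h$ for $h\ge2$. This gives $E\|\varepsilon a\|^{2k}\le b_k\sigma_n^{2k}\|a\|^{2k}$, where $b_k$ is the number of partitions of $2k$ points. By Markov's inequality, for any $m$ non-random vectors $a$ of norm at most $\alpha$,
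$$
\max_a\|\varepsilon a\|=O_p(m^{1/(2k)}\sigma_n\alpha). \tag{15}
$$

By (B1) and (15),
$$
\max_{j\in\mathcal A^c}\|s_j\|=O_p(p_n^{1/(2k)}\sigma_n/\sqrt n)=o_p(\lambda_n\omega).
$$
With (B5), this gives (5) with probability tending to 1. On that event the inactive penalties are positive, so $Q$ is coercive by (B2). By Lemma 1(i), all its minimizers lie in the subspace $H_{\mathcal A^c}=0$, on which $Q$ is strictly convex. □

**Proof of Theorem 3:** Let $\delta_n=n^{-(1-c_2)/2}$. On the event in Theorem 2, (6), (B2) and the Cauchy–Schwarz inequality give
$$
\|\Delta\|\le2C_1\lambda_n\sqrt{q_n}/C_3=o(\delta_n).
$$
The columns of $X_{\mathcal A}^T(X_{\mathcal A}X_{\mathcal A}^T)^{-1}$ have norm at most $(nC_3)^{-1/2}$, so (15) gives
$$
\max_{j\in\mathcal A}\|\tilde\beta_j-\beta_j\|=O_p(q_n^{1/(2k)}\sigma_n/\sqrt n)=o_p(\delta_n).
$$
By (B4) and (B6), uniformly in $j\in\mathcal A$,
$$
\|\hat\beta_j\|=\|\hat F_j\|\ge\|\hat G^T\beta_j\|-\|\tilde\beta_j-\beta_j\|-\|\Delta\|\ge\{\eta C_4-o_p(1)\}\delta_n.
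$$
Hence all active columns are nonzero with probability tending to 1. □

**Proof of (9):** The estimator of Cook et al. [3] is the normal maximum likelihood estimator in model (1). As shown there, $\Sigma_{RE}$ is the $\beta$-block of $\Psi(\Psi^T\mathcal I\Psi)^+\Psi^T$, where $\Psi$ is the Jacobian of the parametrization of $(\beta,\Sigma)$ and $\mathcal I$ is the Fisher information. This amounts to inverting the quadratic form
$$
\operatorname{tr}(\Sigma^{-1}\dot\beta M\dot\beta^T)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}
$$
on the tangent space. Differentiating (1), the tangent vectors are given by
$$
\dot\beta=\Gamma aF+Gb+\Gamma_0c\gamma,\qquad \Gamma_0^T\dot\Sigma\Gamma=c\Omega-\Omega_0c,
$$
where the matrices $a,b,c$ are subject only to $bMF^T=0$, and the two symmetric diagonal blocks of $\dot\Sigma$ are free. Apart from terms involving only those blocks, the form equals
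$$
\operatorname{tr}(\Omega^{-1}aFMF^Ta^T)+\operatorname{tr}(U^T\Omega^{-1}U\,bMb^T)+(\operatorname{vec}c)^TJ\operatorname{vec}c .
$$
The three parts can be inverted separately. For $a$, $b$ and $c$, respectively, this yields the covariance matrices
$$
(FMF^T)^{-1}\otimes\Omega,\qquad \{M^{-1}-F^T(FMF^T)^{-1}F\}\otimes(U^T\Omega^{-1}U)^{-1},\qquad J^+.
$$
Substituting in $\dot\beta$ and keeping the active columns gives (9). □

**Proof of Proposition 1:** The proof of Theorem 1 used (A3) only to obtain $\Pr(\hat F_{\mathcal A^c}=0)\to1$. This gives the first assertion, and also $\Delta=O_p(\lambda_n)$.

(i) Let $j\in\mathcal A^c$ and suppose that $\hat F_j=0$. By (10), replacing this column by $\tau v$, with $\|v\|=1$ and $\tau\downarrow0$, changes $Q$ by
$$
\tau\{\lambda_n\omega_j-v^T(s_j-\Delta XX^{jT}/n)\}+O(\tau^2).
$$
The change is nonnegative for every $v$. Hence $\sqrt n\lambda_n\omega_j\ge\|\sqrt ns_j\|-o_p(1)$ with probability tending to 1. Now $\sqrt ns_j\xrightarrow{D}N(0,m_jG^T\Sigma G)$, where $m_j=\lim\|X^j(I-\Pi)\|^2/n>0$ by (A1). This law has unbounded support, so $\sqrt n\lambda_n\omega_j$ has no bounded subsequence.

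(ii) Since $P$ and $\hat P$ are projections, $P(\hat P-P)P=-P(\hat P-P)^2P=O_p(n^{-1})$. By (7), the limiting covariance matrix of $\sqrt n\operatorname{vec}\{P(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\}$ is therefore
$$
R^{-1}\otimes P\Sigma P=(I\otimes P)V(I\otimes P).
$$
Consequently $(I\otimes P)(\Sigma_{\beta_{\mathcal A}}-V)(I\otimes P)=0$. Formulas (8) and (9) differ only in their middle terms, which are unchanged by multiplication by $I\otimes P$ on either side. Hence $\Sigma_{\beta_{\mathcal A}}=V$. □
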